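# Solving pseudomonotone mixed variational inequalities without proximal steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities on a compact convex set. The finite convex function $\varphi$ is known only through values and subgradients, and the mapping $F$ is continuous and $\varphi$-pseudomonotone on a neighborhood of the set. We give a deterministic projected subgradient algorithm with a dimension-free complexity bound for every modulus of continuity of $F$. For Lipschitz $F$, it reduces the gap function to $\varepsilon$ in $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations, and the exponent 2 is optimal in high dimension. If $\varphi$-pseudomonotonicity is assumed only at a solution, every deterministic algorithm needs $\Omega(\varepsilon^{-4})$ evaluations in high dimension.

*Mathematics Subject Classification.* 65K15, 90C33, 90C60.

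*Key words and phrases.* Mixed variational inequalities, pseudomonotonicity, subgradient methods, oracle complexity.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a nonempty compact convex set of diameter at most $R$, let $\varphi:\mathbb R^n\to\mathbb R$ be convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. Put
$$f(x,y):=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$
The mixed variational inequality (MVI) asks for $x^*\in K$ such that $f(x^*,y)\ge0$ for all $y\in K$. Its solutions are the zeros in $K$ of the gap function
$$\Theta(x):=\max_{y\in K}\,(-f(x,y)).$$
For $\varphi=0$ this is the usual variational inequality. For $F=0$ it is convex minimization, and $\Theta=\varphi-\min_K\varphi$. The mapping $F$ is *$\varphi$-pseudomonotone* on a set if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y$ in that set.

Bao and Khanh [3] proposed convergent algorithms for $\varphi$-pseudomonotone problems with non-Lipschitz $F$. Each iteration requires at least one proximal point of $\varphi$, which their implementation computes from subgradients by an inner bundle method. The expense of these points motivates their second algorithm. We ask how expensive the problem is when all of this inner work is counted.

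A *call* at $x\in K$ returns $F(x)$, $\varphi(x)$ and one subgradient $s(x)\in\partial\varphi(x)$. We assume that the projection $P_K$ is available and that
$$\|F(x)+s\|\le G\qquad\text{for all }x,y\in K,\ s\in\partial\varphi(y).\tag{1}$$

Suppose for the moment that $F$ is $L$-Lipschitz and that a gap of order $\varepsilon R$ is wanted. Extragradient-type methods use $O(L^2R^2/\varepsilon^2)$ outer iterations; see Dang and Lan [5] for $\varphi=0$. The standard estimate for computing a proximal point to the corresponding accuracy $\varepsilon/L$ is $O(G^2/\varepsilon^2)$ calls. This accounting leads to the *product* of the two bounds, of order $\varepsilon^{-4}$.

Methods that need no proximal points are known under the Minty condition, which requires $f(y,x^*)\le0$ for one $x^*\in K$ and all $y\in K$. See Konnov [10] for convergence, and Liu et al. [12] for an $O(\varepsilon^{-6})$ bound with stochastic subgradients. For $\varphi=0$, an ellipsoid method [2] gives a bound that is polylogarithmic in $1/\varepsilon$ but depends on $n$. For nonsmooth problems, the dimension-free bounds with exponent 2 known to us require monotonicity or convexity [6], [13]. So do the sliding methods that separate the costs of two operators [11].

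We show that, when $F$ is $\varphi$-pseudomonotone on a neighborhood of $K$, the product can be replaced by the *sum*. For Lipschitz $F$ and small $\varepsilon$,
$$O\Big(\frac{L^2R^2+G^2}{\varepsilon^2}\,\log^3\frac G\varepsilon\Big)$$
calls suffice. Theorem 4.1 gives the corresponding bound for merely continuous $F$, and its algorithm does not need to know the modulus of continuity.

The Fejér estimates behind the usual analyses, including Propositions 2.3 and 3.4 of [3], use pseudomonotonicity only at a solution. Theorem 5.1 shows that under this weaker assumption the product is unavoidable for deterministic algorithms, in high dimension and for $G\ge LR$.

The improvement comes from an interaction between $F$ and $\varphi$. A proximal point is expensive only where $f(x,\cdot)$ is steep. At steep points, $\varphi$-pseudomonotonicity forces $F$ to be nearly monotone, over a distance proportional to the steepness. An expensive step can therefore be made long enough to pay for itself, unless an approximate solution is nearby.

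Several ingredients are borrowed. Switching between two subgradients goes back to Polyak [14], and aggregation of cuts to Kiwiel [9]. Section 3 adapts the recursive regularization of Allen-Zhu [1], developed further in [4], [6]. That additive structure can turn generalized convexity into convexity is the theme of Debreu and Koopmans [7].

Section 2 locates a region that contains an approximate solution and on which the problem is nearly monotone. Section 3 approximates such a solution. Section 4 combines the two algorithms, and Section 5 proves the lower bound. All constants in $O(\cdot)$ are absolute. They are large, and no claim of practical efficiency is made.

We write $\mathbb B$ for the closed unit ball and $B(c,r)=c+r\mathbb B$. For a closed convex set $C\subset K$, a point $x\in C$ is a *$\tau$-solution on $C$* if
$$f(x,y)\ge-\tau\|y-x\|\qquad\text{for all }y\in C.$$
Equivalently, $\operatorname{dist}(0,F(x)+\partial\varphi(x)+N_C(x))\le\tau$. The first lemma below is a direct computation. The second follows from Ky Fan's inequality [8].

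**Lemma 1.1.** *For all $x,y,z$,*
$$f(x,y)+f(y,x)=-\langle F(x)-F(y),x-y\rangle,\tag{2}$$
$$f(x,z)-f(x,y)=f(y,z)+\langle F(x)-F(y),z-y\rangle.\tag{3}$$

**Lemma 1.2.** *A mixed variational inequality with a continuous mapping and a finite convex function has a solution on every nonempty compact convex set.*

## 2. The first algorithm

In Sections 2 and 3, $F$ is $\varphi$-pseudomonotone on $K$. We fix a positive integer $J$ and put
$$\kappa:=1200,\qquad \sigma:=400\kappa J,\qquad\text{assuming that}\quad 2\le G/\sigma\le2^{J-1}.\tag{4}$$
The last condition will be arranged by scaling in Section 4. For $k\ge0$ let
$$\rho_k:=2^{k/J},\quad S_k:=2\kappa\sigma\rho_k,\quad m_k:=64S_k,\quad N_k:=\Big\lceil\Big(\frac{3\kappa m_k}{\sigma}\Big)^2\Big\rceil,\quad \eta_k:=\frac{\rho_k}{2m_k\sqrt{N_k}}.$$
Note that $N_k=O(\rho_k^2)$. The index $k$ is omitted when it is the current one.

An *aggregate* is a convex function $q=\sum_l w_lf(v_l,\cdot)$, with finitely many *nodes* $v_l\in K$ and weights $w_l\ge0$ satisfying $\sum_lw_l\le1$. It is a multiple of $\varphi$ plus an affine function, so it can be stored in $n+2$ numbers. One call at $y$ gives $q(y)$ and the subgradient $q'(y):=\sum_lw_l(F(v_l)+s(y))$.

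Given $k$ and $q$, call $y\in K$ *low* if $q(y)\le8S_k$. Define
$$(h_y,\ g(y)):=\begin{cases}\big(f(y,\cdot),\ F(y)+s(y)\big)&\text{if $y$ is low},\\[2pt] \big(q/2,\ q'(y)/2\big)&\text{otherwise.}\end{cases}$$
In both cases $h_y$ is an aggregate, $h_y(y)\ge0$ and $g(y)\in\partial h_y(y)$. Hence
$$h_y(z)\ge\langle g(y),z-y\rangle\quad\text{for all }z\in\mathbb R^n,\qquad\|g(y)\|\le G.\tag{5}$$

**Algorithm 2.1.**

1. **Initialization.** Choose a center $c\in K$. Set $k=0$ and $q=0$.

2. **Round $k$.** Set $y^0=c$.

   STEP 1. For $i=0,\dots,N_k-1$, put $g_i=g(y^i)$, $h_i=h_{y^i}$, $\lambda_i=m_k/\max\{m_k,\|g_i\|\}$ and
   $$y^{i+1}=P_K(y^i-\eta_k\lambda_ig_i).$$
   As soon as $\|y^{i+1}-c\|>\rho_k$, *restart*: replace $c$ by $(c+y^{i+1})/2$, set $q=0$, and begin round $0$.

   STEP 2. If no restart occurred and $\frac1{N_k}\sum_i\lambda_i\|g_i\|<m_k/2$, stop and return $(c,k,q)$.

   STEP 3. Otherwise replace $q$ by $\frac1{N_k}\sum_i\lambda_ih_i$ and begin round $k+1$.

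**Geometric interpretation.** If the iterates leave $B(c,\rho)$, the new center is closer to every solution, by an amount that pays for the work done. If they stay although the vectors $g_i$ are large, they are bouncing between the walls of a narrow valley. The new aggregate records these walls, and the radius is increased. In round $k$, all nodes of $q$ and of the $h_i$ lie in $B(c,\rho_k)$.

**Proposition 2.1.** *Algorithm 2.1 stops after $O(JR^2+JG^2/\sigma^2)$ calls. In every round $\rho\le G/\sigma$. In a round completed without restart,*
$$\frac1N\sum_i\lambda_i\langle g_i,y^i-z\rangle\le\frac{\sigma}{3\kappa}\big(2\|z-c\|+\rho\big)\qquad\text{for all }z\in K.\tag{6}$$

*Proof.* Since $\lambda_i\|g_i\|\le m$, for $z\in K$ we have
$$2\eta\lambda_i\langle g_i,y^i-z\rangle\le\|y^i-z\|^2-\|y^{i+1}-z\|^2+\frac{\rho^2}{4N}.\tag{7}$$
In a completed round, $\|c-z\|^2-\|y^N-z\|^2\le2\rho\|z-c\|$. Summing (7) and using $2\eta N=\rho\sqrt N/m\ge3\kappa\rho/\sigma$ gives (6).

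A round $k\ge1$ is reached only if $m_{k-1}/2\le G$. Then $m_k\le4G$, so $\rho_k\le G/\sigma$. For $k=0$ this bound follows from (4).

Let $x^*$ solve (MVI). Every aggregate is nonpositive at $x^*$ by pseudomonotonicity, so $\langle g_i,y^i-x^*\rangle\ge0$ by (5). By (7), all iterates of a round satisfy $\|y^i-x^*\|^2\le\|c-x^*\|^2+\rho^2/4$. If $y$ causes a restart, then
$$\Big\|\frac{c+y}2-x^*\Big\|^2=\frac{\|c-x^*\|^2+\|y-x^*\|^2}2-\frac{\|y-c\|^2}4\le\|c-x^*\|^2-\frac{\rho^2}8 .$$
Thus the squared radii at which restarts occur sum to at most $8R^2$. Rounds $0,\dots,k$ together cost $O(\sum_{l\le k}4^{l/J})=O(J\rho_k^2)$ calls. The work up to the last restart is therefore $O(JR^2)$, and the remaining work is $O(JG^2/\sigma^2)$. □

The quality of the output depends on the following assumption, which will also be obtained by scaling.

**Hypothesis B.** *On $K+\mathbb B$, the mapping $F$ is $\varphi$-pseudomonotone and satisfies $\|F(x)-F(y)\|\le1+\|x-y\|$.*

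Define the *steepness* at $y\in K$ by
$$H(y):=\max_{\|d\|\le1}f(y,y+d)\ge0 .$$
With $D=\|x-y\|$, Hypothesis B and (2) give the quadratic bound
$$f(x,y)+f(y,x)\le D(1+D).\tag{8}$$
The main observation is that steepness makes this bound linear.

**Proposition 2.2.** *Assume Hypothesis B. Let $x,y\in K$ and $D=\|x-y\|$. If $1+D-H(y)\le f(x,y)\le0$, then*
$$f(x,y)+f(y,x)\le3(1+D).$$

*Proof.* Let $d$ attain $H(y)$. By (3),
$$f(x,y+d)\ge f(x,y)+H(y)-(1+D)\ge0 .$$
Hence $f(x,y')=0$ for some $y'\in[y,y+d]$. Pseudomonotonicity gives $f(y',x)\le0$, so $\langle F(y')-F(x),y'-x\rangle\ge0$ by (2). Consequently
$$\begin{aligned}\langle F(y)-F(x),y-x\rangle&\ge\langle F(y)-F(y'),y-x\rangle+\langle F(y')-F(x),y-y'\rangle\\&\ge-2D-(2+D).\end{aligned}$$
Apply (2) once more. □

For the current round put $\Omega:=K\cap B(c,\kappa\rho)$. Any distance $D$ between points of $\Omega$ satisfies
$$D\le2\kappa\rho,\qquad\sigma D\le S,\qquad1+D\le S.\tag{9}$$

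**Proposition 2.3.** *Assume Hypothesis B. In any round $k\ge1$, we have $H(z)\ge15S-q(z)$ for all $z\in\Omega$. In particular, $H\ge7S$ at the low points of $\Omega$.*

*Proof.* Let $y^i,g_i,h_i,\lambda_i$ be those of round $k-1$, which produced $q$. Choose unit vectors $d_i$ with $\langle g_i,d_i\rangle=\|g_i\|$. For each node $v$ of $h_i$, (3) gives
$$f(v,z+d_i)-f(v,z)\le H(z)+1+(\kappa+1)\rho\le H(z)+\sigma\rho .$$
The right side is nonnegative, and the weights of $\lambda_ih_i$ sum to at most one. Together with (5), this yields
$$H(z)+\sigma\rho+\lambda_ih_i(z)\ge\lambda_ih_i(z+d_i)\ge\lambda_i\|g_i\|-\lambda_i\langle g_i,y^i-z\rangle .$$
Average over $i$. The algorithm did not stop in round $k-1$, and (6) holds for that round. Hence
$$H(z)+\sigma\rho+q(z)\ge m_{k-1}/2-\sigma\rho\ge16S-\sigma\rho .$$
Since $2\sigma\rho\le S$, the claim follows. □

**Proposition 2.4.** *Assume Hypothesis B. In every round the following hold for $x,y\in\Omega$.*

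(i) *If $x,y$ are low, $f(x,y)\ge-S$ and $f(y,x)\ge-S$, then*
$$f(x,y)+f(y,x)\le2\kappa(1+\|x-y\|).$$

(ii) *If $x$ is a $\sigma$-solution on $\Omega$, then $q(x)\le2S$.*

(iii) *If $q(x)\le2S$, $|a|\le S$ and $f(x,y)\ge a$, then*
$$\langle g(y),y-x\rangle\ge a-2\kappa(1+\|x-y\|).$$

*Proof.* (i) For $k=0$, use (8) and $\|x-y\|\le2\kappa$. Let $k\ge1$. One of $f(x,y)$ and $f(y,x)$ is nonpositive by pseudomonotonicity, say the first. Since $H(y)\ge7S$, (9) shows that Proposition 2.2 applies.

(ii) We may assume $k\ge1$. Each node of $q$ was created as a low point of an earlier round $k'$ with the same center. Call it *recent* if $k'\ge\max\{1,k-J\}$, and *old* otherwise. Every node $v$ satisfies $f(x,v)\ge-S$ by (9).

For a recent node, Proposition 2.3 in round $k'$ gives $H(v)\ge7S_{k'}\ge3S$. If $f(x,v)\ge0$, then $f(v,x)\le0$. Otherwise Proposition 2.2 applies. In both cases
$$f(v,x)\le S+3(1+2\kappa\rho).$$

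For an old node, (8) gives $f(v,x)\le S+2\kappa\rho(1+2\kappa\rho)$. We claim that the old nodes have total weight at most $2/\rho$. If $k\le J$, this is clear because $\rho\le2$. If $k>J$, they were created in rounds $k'\le k-J-1$. Each later execution of Step 3 multiplied their weights by at most $1/2$, so their total weight is at most $2^{-J}\le1/\rho$. Therefore
$$q(x)\le S+(3+4\kappa)(1+2\kappa\rho)\le S+15\kappa^2\rho\le2S .$$

(iii) If $y$ is not low, then $\langle g(y),y-x\rangle\ge(q(y)-q(x))/2\ge3S\ge a$. If $y$ is low, then $\langle g(y),y-x\rangle\ge-f(y,x)$. This suffices when $-f(y,x)\ge a$. Otherwise $f(y,x)>-S$, and (i) gives
$$-f(y,x)\ge f(x,y)-2\kappa(1+\|x-y\|)\ge a-2\kappa(1+\|x-y\|).\qquad\square$$

We can now describe the output of the algorithm.

**Theorem 2.1.** *Assume (4) and Hypothesis B. When Algorithm 2.1 stops, the ball $B(c,2\rho)$ contains a $\sigma/4$-solution on $K$.*

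*Proof.* Let $\hat x$ solve the mixed variational inequality on $K\cap B(c,2\rho)$. It minimizes $f(\hat x,\cdot)$ on this set, and $c\in K$ is interior to the ball. By the multiplier rule, there is $u=\nu(c-\hat x)$ with $\nu\ge0$ such that
$$f(\hat x,y)\ge\langle u,y-\hat x\rangle\qquad\text{for all }y\in K,$$
and $u=0$ unless $\|\hat x-c\|=2\rho$. The iterates of the last round lie in $B(c,\rho)$, so $f(\hat x,y^i)\ge\rho\|u\|$.

The nodes of $q$ also lie in $B(c,\rho)$, so $q(\hat x)\le0$ by pseudomonotonicity. Proposition 2.4(iii), with $a=\min\{\rho\|u\|,S\}$, gives
$$\langle g_i,y^i-\hat x\rangle\ge a-8\kappa\rho .$$
By the stopping test, fewer than half of the $\lambda_i$ differ from 1, so their mean is at least $1/2$. Now (6) with $z=\hat x$ implies
$$a\le8\kappa\rho+\frac{10\sigma\rho}{3\kappa}<\frac{\sigma\rho}4<S .$$
Hence $a=\rho\|u\|$ and $\|u\|<\sigma/4$. □

## 3. The second algorithm

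Theorem 2.1 locates an approximate solution only to within $2\rho$. We now halve this uncertainty repeatedly, allowing the residual to grow slightly each time. The output $(c,k,q)$ of Algorithm 2.1 is kept fixed, and so are $\rho$, $S$, $\Omega$ and $g$. Put
$$r_j:=2^{1-j}\rho,\qquad\Delta_j:=\frac\sigma{64}\Big(\frac34\Big)^j+40\kappa,\qquad\mu_j:=\frac{\Delta_j}{r_j},\qquad p_i:=i+\frac{36G^2}{\sigma^2}.$$

**Algorithm 3.1.**

1. **Initialization.** $z^0=c$.

2. **Iteration $j$.** If $r_j\le1$, stop and return $z^j$. Otherwise set $y^0=z^j$ and $I_j=\lceil288G^2/\Delta_j^2\rceil$. For $i=0,\dots,I_j-1$ compute
$$y^{i+1}=P_K\Big(y^i-\frac2{\mu_jp_i}\big(g(y^i)+\mu_j(y^i-z^j)\big)\Big).$$
Set $z^{j+1}=y^{I_j}$.

**Proposition 3.1.** *Assume Hypothesis B, $r_j>1$ and $\|z^j-c\|+3\sigma/\mu_j\le\kappa\rho$. Suppose that $B(z^j,r_j)$ contains a $\tau$-solution on $\Omega$, where $\tau\ge0$ and $\tau+4\Delta_j<\sigma$. Then $\|z^{j+1}-z^j\|\le3\sigma/\mu_j$, and $B(z^{j+1},r_{j+1})$ contains a $(\tau+4\Delta_j)$-solution on $\Omega$.*

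*Proof.* We omit the index $j$ and denote the given $\tau$-solution by $\hat x$.

Let $x'$ solve the mixed variational inequality on $\Omega$ with the mapping $x\mapsto F(x)+P_{\sigma\mathbb B}(\mu(x-z))$. Put $u=P_{\sigma\mathbb B}(\mu(z-x'))$ and $t=\|x'-z\|$. Then
$$f(x',y)\ge\langle u,y-x'\rangle\quad\text{for all }y\in\Omega,\qquad\|u\|=\min\{\sigma,\mu t\}.\tag{10}$$
Both $x'$ and $\hat x$ are $\sigma$-solutions on $\Omega$. By (9) and Proposition 2.4(ii), part (i) of that proposition applies to them. With $\beta=\tau+2\kappa$ and $1+\|x'-\hat x\|\le t+2r$, we obtain
$$\|u\|(t-r)\le f(x',\hat x)\le-f(\hat x,x')+2\kappa(1+\|x'-\hat x\|)\le\beta(t+2r).$$
If $\|u\|>\beta$, then $t>0$ and $(\|u\|-\beta)t\le3r\|u\|\le3\Delta t$. In all cases,
$$\|u\|\le\beta+3\Delta\le\tau+4\Delta<\sigma .$$
Thus $x'$ is a $(\tau+4\Delta)$-solution on $\Omega$. Moreover, $u=\mu(z-x')$ and $t<\sigma/\mu$.

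Put $D_i=\|y^i-x'\|$. We show by induction that
$$D_i^2\le\frac{r^2}8+\frac{36G^2}{\mu^2p_i}.\tag{11}$$
For $i=0$ this follows from $t<\sigma/\mu$. Suppose that (11) holds for $i$. Since $r=\Delta/\mu\le\sigma/\mu$, we get $D_i\le2\sigma/\mu$ and $\|y^i-z\|\le3\sigma/\mu$. Hence $y^i\in\Omega$, and the vector $d=g(y^i)+\mu(y^i-z)$ has norm at most $G+3\sigma\le3G$.

By (9) and (10), Proposition 2.4(iii) applies with $a=\langle u,y^i-x'\rangle$. It gives
$$2\langle d,y^i-x'\rangle\ge2\mu D_i^2-4\kappa(1+D_i)\ge\mu D_i^2-4\kappa-\frac{4\kappa^2}\mu\ge\mu\Big(D_i^2-\frac{r^2}8\Big),$$
where the last step uses $\mu r\ge40\kappa$ and $r>1$. Therefore
$$D_{i+1}^2-\frac{r^2}8\le\Big(1-\frac2{p_i}\Big)\Big(D_i^2-\frac{r^2}8\Big)+\frac{36G^2}{\mu^2p_i^2}\le\frac{36G^2}{\mu^2}\cdot\frac{p_i-1}{p_i^2}\le\frac{36G^2}{\mu^2p_{i+1}} .$$
This proves (11). For $i=I_j$ it yields $D_i^2\le r^2/4$ and, as above, $\|y^i-z\|\le3\sigma/\mu$. □

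**Theorem 3.1.** *Assume (4). Algorithm 3.1 makes $O(J^3G^2/\sigma^2)$ calls. Under Hypothesis B, its output is within distance 1 of a $\sigma$-solution on $K$.*

*Proof.* Since $2\rho\le2^J$, at most $J$ iterations are performed. As $\Delta_j\ge40\kappa=\sigma/(10J)$, each costs $O(J^2G^2/\sigma^2)$ calls. Furthermore,
$$\frac\sigma4+4\sum_{j<J}\Delta_j\le\frac\sigma2+160\kappa J<\sigma,\qquad\sum_{j\ge0}\frac{3\sigma}{\mu_j}\le384\rho\sum_{j\ge0}\Big(\frac23\Big)^j=1152\rho .$$
Starting from Theorem 2.1, we can therefore apply Proposition 3.1 at every iteration. The output is within distance 1 of a $\sigma$-solution $\hat x$ on $\Omega$, and $\|\hat x-c\|\le1152\rho+1<\kappa\rho$. So $\hat x$ is a local minimizer on $K$ of the convex function $f(\hat x,\cdot)+\sigma\|\cdot-\hat x\|$. It is then a global minimizer, that is, a $\sigma$-solution on $K$. □

## 4. The combined algorithm

We return to the original problem. Given $0<\varepsilon\le G/2$, put
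$$J:=1+\lceil\log_2(G/\varepsilon)\rceil,\qquad\sigma:=480000\,J .$$
Call $\delta>0$ *admissible* if $F$ is $\varphi$-pseudomonotone on $K+\delta\mathbb B$ and
$$\|F(x)-F(y)\|\le\varepsilon/\sigma\qquad\text{whenever }x,y\in K+\delta\mathbb B,\ \|x-y\|\le\delta.$$
Positive numbers smaller than an admissible one are admissible. Admissible numbers exist whenever $F$ is continuous and $\varphi$-pseudomonotone on a neighborhood of $K$.

A *run at scale $\delta$* applies Algorithms 2.1 and 3.1 to the data
$$\tilde K=\frac K\delta,\qquad\tilde F(x)=\frac\sigma\varepsilon F(\delta x),\qquad\tilde\varphi(x)=\frac\sigma{\varepsilon\delta}\varphi(\delta x),$$
and multiplies the output by $\delta$.

**Proposition 4.1.** *Let $F$ be $\varphi$-pseudomonotone on $K$. A run at any scale $\delta$ makes $O(JR^2/\delta^2+J^3G^2/\varepsilon^2)$ calls. If $\delta$ is admissible, the output $x$ is within distance $\delta$ of an $\varepsilon$-solution on $K$, and $\Theta(x)\le2\varepsilon R+G\delta$.*

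*Proof.* The scaled problem has constants $R/\delta$ and $\sigma G/\varepsilon$, so (4) holds. Proposition 2.1 and Theorem 3.1 give the number of calls.

If $\delta$ is admissible, subdividing segments shows that the scaled problem satisfies Hypothesis B. Theorem 3.1 then provides an $\varepsilon$-solution $\hat x$ with $\|x-\hat x\|\le\delta$. By (1) and (3), for $y\in K$,
$$f(x,y)=f(x,\hat x)+f(\hat x,y)+\langle F(x)-F(\hat x),y-\hat x\rangle\ge-G\delta-\varepsilon R-\varepsilon R/\sigma .\qquad\square$$

An admissible scale need not be known, because the gap can be tested by convex minimization.

**Algorithm 4.1.** The inputs are $R$, $G$, $\varepsilon$ and a point of $K$. For $l=0,1,\dots$ do the following.

STEP 1. Perform a run at scale $\delta_l=2^{-l}\varepsilon R/(GJ)$, obtaining $x$.

STEP 2. Apply $I=\lceil G^2/\varepsilon^2\rceil$ steps of the projected subgradient method to $f(x,\cdot)$ on $K$, with step size $R/(G\sqrt I)$. If the least value found is at least $-3\varepsilon R$, stop and return $x$.

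**Theorem 4.1.** *Let $K$ be compact and convex with diameter at most $R$, let $\varphi$ be finite and convex, and assume (1). Let $F$ be continuous and $\varphi$-pseudomonotone on a neighborhood of $K$. For $0<\varepsilon\le G/2$, Algorithm 4.1 returns $x\in K$ with $\Theta(x)\le4\varepsilon R$. For every admissible $\delta$, the number of calls and of projections onto $K$ is*
$$O\Big(J\,\frac{R^2}{\delta^2}+J^3\,\frac{G^2}{\varepsilon^2}\Big).\tag{12}$$
*In particular, if $F$ is $\varphi$-pseudomonotone and $L$-Lipschitz on $K+(\varepsilon/L)\mathbb B$, this number is*
$$O\Big(\frac{L^2R^2+G^2}{\varepsilon^2}\,\log^3\frac G\varepsilon\Big).\tag{13}$$

*Proof.* By the standard subgradient estimate, the least value in Step 2 exceeds $\min_Kf(x,\cdot)=-\Theta(x)$ by at most $GR/\sqrt I\le\varepsilon R$. Thus an accepted point has $\Theta(x)\le4\varepsilon R$, and every point with $\Theta(x)\le3\varepsilon R$ is accepted. By Proposition 4.1, the algorithm stops no later than the first $l$ with $\delta_l\le\delta$.

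Since $J^3G^2/\varepsilon^2=JR^2/\delta_0^2$, iteration $l$ costs $O(JR^2/\delta_l^2)$ calls. These bounds form a geometric series, and the last scale is at least $\min\{\delta_0,\delta/2\}$. This proves (12). Taking $\delta=\varepsilon/(\sigma L)$ gives (13). □

**Remark 4.1.** For $F=0$, $K$ a ball, large $n$ and small $\varepsilon/G$, every deterministic algorithm needs $\Omega(G^2/\varepsilon^2)$ calls [13]. Hence the exponent of $\varepsilon$ in (13) is optimal. When $LR=O(G)$, the whole bound is optimal up to the logarithmic factor. We make no optimality claim for the first term of (12).

**Remark 4.2.** Suppose that $F$ is $\varphi$-pseudomonotone and $L$-Lipschitz only on $K$, and that $K$ contains a known ball $B(x_0,r)$. Put $t=\varepsilon/G$ and $K'=(1-t)K+tx_0$. Then $K'+tr\mathbb B\subset K$, so $\min\{tr,\varepsilon/(\sigma L)\}$ is admissible for $K'$. By (1), the gaps relative to $K$ and to $K'$ differ by at most $GtR=\varepsilon R$. Applied on $K'$, the algorithm therefore gives $\Theta(x)\le5\varepsilon R$. Its cost is (13) plus $O(J(R/r)^2G^2/\varepsilon^2)$, so the exponent is still 2.

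## 5. A lower bound

Proposition 2.2 uses pseudomonotonicity at points that are not solutions. The next theorem shows that some such use is necessary.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $G\ge LR$ and $0<\varepsilon\le10^{-5}LR$. Let $n$ be sufficiently large and $K=(R/2)\mathbb B$. For every deterministic algorithm making at most*
$$c_0\,\frac{L^2R^2G^2}{\varepsilon^4}$$
*calls, there are an $L$-Lipschitz $F$, a finite convex $\varphi$ and a choice of subgradients such that:*

(i) *condition (1) holds;*

(ii) *some solution $x^*$ of (MVI) satisfies $f(y,x^*)\le0$ for all $y\in\mathbb R^n$;*

(iii) *the output $x\in K$ of the algorithm has $\Theta(x)>4\varepsilon R$.*

*Proof.* **The model problem.** Let $T\ge1$, and let $N\ge4$ be even. Write $z=(a_1,\dots,a_T,t,b)$ with $a_j\in\mathbb R^N$ and $t,b\in\mathbb R^T$. Let $z^*$ have $a_j=0$, $t=(1,\dots,1)$ and $b=0$. Put
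$$\varphi(z)=\max\Big\{0,\ \max_{j,i}\big(b_j-\sqrt N\,a_{ji}\big)\Big\}.$$
The oracle returns the gradient of the first active affine piece in some fixed order.

Let $E\subset\mathbb R^N$ be the set of vectors with at most $N/2$ positive coordinates. Define
$$\gamma_j=3\operatorname{dist}(a_j,E),\qquad\tau_j=(t_j-1)_+,$$
$$\alpha_j=\min\{1,(1-2t_j)_+\},\qquad\Lambda_j=\max_{l\le j}\alpha_l-\max_{l<j}\alpha_l,$$
where an empty maximum is zero. Then $\Lambda_j\ge0$, $\sum_j\Lambda_j\le1$, and $\Lambda_j=0$ when $t_j\ge1/2$. If all coordinates of $a_j$ are positive, reaching $E$ requires making at least $N/2$ of them nonpositive. Since also $0\in E$,
$$2\sqrt N\min_ia_{ji}\le\gamma_j\le3\|a_j\|.\tag{14}$$
The components of $F$ are
$$F_{a_j}=3P_{\tau_j\mathbb B}(3a_j),\qquad F_{t_j}=-\big(\min\{t_j,1-t_j\}\big)_+-(\gamma_j-\tau_j)_+,\qquad F_{b_j}=-\Lambda_j .$$

The map $\alpha\mapsto\Lambda$ is continuous and piecewise linear. On each piece it takes differences of successive record values of $\alpha$, so it is 2-Lipschitz. The three groups of components of $F$ thus have Lipschitz constants at most 12, 5 and 4, and $F$ is 14-Lipschitz. Since $F(z^*)=0$ and $\varphi(z^*)=0=\min\varphi$, the point $z^*$ is a solution.

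**Pseudomonotonicity at $z^*$.** We claim that, for each $j$,
$$\langle F_{a_j},a_j\rangle+F_{t_j}(t_j-1)\ge\Lambda_j\gamma_j/2 .$$
If $t_j<1$, the left side is at least $\gamma_j(1-t_j)$, which suffices. If $t_j\ge1$, the right side is zero. The left side then equals $3\|a_j\|\min\{3\|a_j\|,\tau_j\}-(\gamma_j-\tau_j)_+\tau_j$, which is nonnegative by (14).

By (14) we also have $\varphi(z)\ge\sum_j\Lambda_j(b_j-\gamma_j/2)$. Adding these inequalities gives
$$-f(z,z^*)=\langle F(z),z-z^*\rangle+\varphi(z)\ge0.\tag{15}$$

**Points with a large gap.** Suppose that some coordinate of $t$ is zero. We find $d$ with
$$\|d\|=\sqrt T,\qquad\varphi(z^*+d)=0,\qquad-\langle F(z),d\rangle\ge\sqrt T/8 .$$
If some $t_j$ lies in $[1/8,7/8]$, take $\sqrt T$ times the coordinate vector of $t_j$. Otherwise let $j$ be the first index with $t_j<1/8$. Then $\Lambda_j>3/4$ and $F_{a_j}=0$. Let $d$ have the entry $\sqrt{T/2}$ at $b_j$, the entry $\sqrt{T/(2N)}$ at every $a_{ji}$, and zeros elsewhere. In both cases (15) yields
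$$-f(z,z^*+d)\ge\sqrt T/8,\qquad\|z^*+d\|\le2\sqrt T.\tag{16}$$

**Hiding the coordinates.** We use a resisting oracle, as in [13]. Let $n\ge2NT$. For a matrix $U$ with $(N+2)T$ orthonormal columns in $\mathbb R^n$, consider the data $UF(U^\top x)$ and $\varphi(U^\top x)$ on the ball $2\sqrt T\,\mathbb B$. By (15), property (ii) holds with $x^*=Uz^*$.

Take an algorithm making fewer than $NT/2$ calls. We choose the columns of $U$ as it runs, and call a coordinate *revealed* once its column has been chosen. At a query $x$, form $z$ from the inner products of $x$ with the revealed columns, setting the other coordinates to zero. Then reveal every new coordinate in the support of $F(z)$ or $s(z)$. Its column is chosen orthogonal to all previous columns and to all queries so far, including $x$. At the end, choose the remaining columns orthogonal also to the output. The dimension permits these choices, and all answers agree with the final $U$.

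Since $F_{a_j}$ is a multiple of $a_j$, a call reveals at most one new coordinate $a_{ji}$, namely through $s(z)$. A coordinate $t_j$ is newly revealed only if $\gamma_j>0$. This requires that more than $N/2$ coordinates of $a_j$ have already been revealed. Hence some $t_j$ is revealed by no call, and it vanishes at the output. By (16), the output has gap at least $\sqrt T/8$.

**Scaling.** The problem just constructed has diameter $4\sqrt T$ and satisfies (1) with the constant $42\sqrt T+\sqrt{N+1}$. Multiply lengths by $R/(4\sqrt T)$, and multiply the values of $F$ and the subgradients by $e=LR/(56\sqrt T)$. The new mapping is $L$-Lipschitz, the gap of the output is at least $eR/32$, and (1) holds with the constant $\frac34LR+e\sqrt{N+1}$.

Choose $T=\lfloor(LR/(8000\varepsilon))^2\rfloor$, so that $142\varepsilon\le e\le144\varepsilon$. Let $N$ be the largest even integer with $576\,\varepsilon\sqrt{N+1}\le G$. Then (i) and (iii) hold, and $NT/2$ is at least an absolute positive multiple of $L^2R^2G^2/\varepsilon^4$. □
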